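# Low-Discrepancy Hidden Weights Can Lose One Dimension in Tanh and Logistic Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*— Low-discrepancy points have been proposed as hidden weights of extreme learning machines (ELMs) because they cover the weight cube more evenly than random points. This brief determines what approximation rate small discrepancy can guarantee. We consider the worst-case $L^2$ error over the unit ball of the Sobolev space $H^r([0,1]^d)$, with $d$ and the integer $r$ fixed, hidden weights in a fixed cube, and optimal unrestricted output weights. For hyperbolic tangent and logistic units, the largest error among weight sets of discrepancy at most $\delta$ has exact order $\delta^{r/(d+1)}$. There is also an infinite sequence with discrepancy $O(N^{-1}(\log N)^{d+1})$ whose error is at least of order $N^{-r/(d+1)}$ for infinitely many $N$. Since random weights attain $N^{-r/d}$, a low-discrepancy sequence can be worse than random sampling by a power of $N$. For sine and cosine units, instead, discrepancy $\delta$ guarantees error $O(\delta^{r/d})$. The unfavorable points are specially constructed, and are not claimed to form nets.**

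***Index Terms*— Approximation rates, discrepancy, extreme learning machines (ELMs), low-discrepancy sequences (LDSs), lower bounds.**

## I. Introduction

In an extreme learning machine (ELM), the hidden weights are chosen in advance and only the output layer is fitted. The usual choice is random [1]. Cervellera and Macciò [2] proposed to take the weights from a low-discrepancy sequence (LDS) in a cube of dimension $n=d+1$, where $d$ is the number of inputs. The standard requirement on an LDS is that its first $N$ points have discrepancy $O(N^{-1}(\log N)^n)$ [3], against about $N^{-1/2}$ for random points.

The analysis in [2] states universal approximation whenever the discrepancy tends to zero, and argues that a faster decay should make LDSs preferable to random sampling. It gives no approximation rate. Experiments favor LDSs, both in [2] and, for rectified power units, in [4]. It is thus natural to ask how strong a quantitative version of [2] can be.

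For targets with $r$ square integrable derivatives, no $N$-dimensional space has worst-case error of order smaller than $N^{-r/d}$ [5]. Mhaskar [6] attained this order with smooth units and specially placed weights. More recently, Fu and Wang [7] obtained the exponent $r/d$ for deterministic and random sigmoidal features. Li, Mao, and Xu obtained it for analytic units with quasi-Chebyshev weights [8] and, on the sphere, with quasi-uniform directions [9]. In the latter case, the weights and the inputs have the same dimension. The weight cube of an ELM has one dimension more, and these results do not say whether covering it evenly is enough.

This brief answers the question for the four activation functions named in [2]. The results are summarized as follows.

1) For the hyperbolic tangent and the logistic function, the best error bound that follows from discrepancy at most $\delta$ has order exactly $\delta^{r/(d+1)}$.
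2) For these two functions, the exponent $r/(d+1)$ occurs for $N$-point sets of discrepancy $O(N^{-1}(\log N)^{n-1/2})$. It also occurs, for infinitely many $N$, along a single LDS.
3) For the sine and the cosine, discrepancy at most $\delta$ gives error $O(\delta^{r/d})$.

The upper bounds concern least-squares output weights. The lower bounds hold for all output weights, and hence for both the direct and the iterative training considered in [2].

The construction starts from the superanalyticity hypothesis of [2], which asks that no derivative of the activation function vanish at some point. The two sigmoids have such points, but their $K$th derivative also has real zeros at spacing about $1/K$, an instance of a theorem of Pólya [10]. These zeros determine about $K$ parallel hyperplanes in the weight cube. We show that one function of frequency $O(K)$ is orthogonal to all the units on a slight deformation of these hyperplanes. We also show that the hyperplanes have room for a low-discrepancy set of $K^{d+1}$ points. Counting dimensions would give orthogonality to only about $K^d$ units.

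## II. Learning Framework

Let $X=[0,1]^d$, $n=d+1$, and $W=[-B,B]^n$, where $d\ge1$ and $B>0$. For $w=(\alpha,\beta)\in W$, put $\sigma_w(x)=\sigma(\alpha^{\mathsf T}x+\beta)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2(X)$, and $\|\cdot\|_r$ for the norm of $H^r(X)$, where $r\ge1$ is an integer. Distances between weights are taken in the maximum norm. The positive constants $c$ and $C$ may change from line to line and depend only on $d$, $r$, $B$, and $\sigma$.

*Definition 1:* For a list $\Psi=\{w_1,\dots,w_N\}$ of points of $W$, let $V(\Psi)$ be the span of $\sigma_{w_1},\dots,\sigma_{w_N}$. The error of $\Psi$ is

$$E(\Psi)=\sup_{\|f\|_r\le1}\ \operatorname{dist}(f,V(\Psi)),$$

where the distance is taken in $L^2(X)$.

Clearly $E(\Psi)\le1$. Moreover,

$$E(\Psi)=\sup\{|\langle e,f\rangle|:\ \|f\|_r\le1,\ \|e\|\le1,\ e\perp V(\Psi)\}.\tag{1}$$

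By *sigmoid* we mean either $\tanh z$, for which we set $a=\pi/2$, or $1/(1+e^{-z})$, for which we set $a=\pi$. Their partial fraction expansions give

$$\sigma^{(k)}(z)=(-1)^k\,k!\sum_{j\in\mathbb Z,\ j\text{ odd}}(z+iaj)^{-k-1},\qquad k\ge1.\tag{2}$$

Put $M_k=k!$ for a sigmoid, and $M_k=1$ for the sine and the cosine. In all four cases, for every $k\ge0$,

$$\sup_{z\in\mathbb R}|\sigma^{(k)}(z)|\le M_k,\qquad \max_{j\in\{0,1\}}|\sigma^{(k+j)}(0)|\ge\pi^{-k-2}M_k.\tag{3}$$

For a sigmoid, the first bound follows from $|\sigma|\le 1$, (2), and $\sum_{j\text{ odd}}j^{-2}=\pi^2/4$. The second holds because, at $z=0$ and for odd order, all terms of (2) have the same sign.

## III. Discrepancy and Low-Discrepancy Points on Hyperplanes

A *box* is a product of closed intervals contained in $W$. Let $\lambda$ be the uniform probability measure on $W$, and let $A(R,\Psi)$ count the points of $\Psi$ in $R$. The discrepancy of a list of $N$ points is

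$$D(\Psi)=\sup_{R\text{ box}}\left|\frac{A(R,\Psi)}N-\lambda(R)\right|.$$

The first $N$ points of a longer list or sequence are denoted by $\Psi_N$. If $\Psi'$ is obtained by moving each point of $\Psi$ by at most $h$ within $W$, then enlarging and shrinking the boxes by $h$ gives

$$D(\Psi')\le D(\Psi)+nh/B.\tag{4}$$

We first need low-discrepancy points for a general measure. Part 1) of the next lemma is the bound of Aistleitner, Bilyk, and Nikolov [11], based on [12]. For sequences, [11] gives the logarithmic exponent $n+1/2$, while we need $n$. We obtain it by repeated halving with subgaussian signs, a device also used by Bansal and Jiang [13].

The signs come from the following theorem of Kulkarni, Reis, and Rothvoss [14]. For any finite list of vectors $v_i$ of Euclidean norm at most one, there are random signs $\tau_i$ such that, for every $t$ and every unit vector $\xi$, the variable $\sum_{i\le t}\tau_i v_i^{\mathsf T}\xi$ has subgaussian norm bounded by an absolute constant.

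*Lemma 1:* Let $\mu$ be a Borel probability measure on $W$, let $\mu(S)=1$, and let $L\ge2$ be an integer.

1) There is a list $\Psi$ of $L$ points of $S$ such that $|A(R,\Psi)-L\mu(R)|\le C(\log L)^{n-1/2}$ for every box $R$.
2) If $L$ is a power of two, there is a list $\Psi$ of $L$ points of $S$ such that $|A(R,\Psi_N)-N\mu(R)|\le C(\log L)^n$ for every box $R$ and every $N\le L$.

*Proof:* Put $m=\lceil\log_2L\rceil$ and $L'=2^mL$, so that $L^2\le L'\le2^{2m}$. By the Vapnik–Chervonenkis (VC) inequality for an independent sample from $\mu$, there is a list $P$ of $L'$ points of $S$ with

$$|A(R,P)/L'-\mu(R)|\le C\sqrt m/L\quad\text{for every box }R.\tag{5}$$

Rank the points in each coordinate, breaking ties arbitrarily. A *corner* is a subset of $P$ defined by an upper bound on each of the $n$ ranks. There are at most $(L'+1)^n$ corners. On $P$, the indicator of a box is a signed sum of $2^n$ indicators of corners.

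Consider the products of $n-1$ dyadic subintervals of $\{1,\dots,2^{2m}\}$. For $y\in P$, let $\chi(y)$ be the zero-one vector recording which products contain the first $n-1$ ranks of $y$. It has $J=(2m+1)^{n-1}$ ones. By dyadic decomposition, the indicator of the first $n-1$ constraints of a corner equals $\chi(y)^{\mathsf T}\xi$, for a zero-one vector $\xi$ with at most $J$ ones.

A sublist $I$ of even size is split as follows. Sort it as $y_1,y_2,\dots$ by the last rank, and apply [14] to

$$v_i=\big(\chi(y_{2i-1})-\chi(y_{2i})\big)/\sqrt{2J}.$$

Multiply all the signs by one independent fair sign. If $\tau_i=1$, send $y_{2i-1}$ to the first half and $y_{2i}$ to the second. Otherwise, do the reverse.

For a fixed corner $U$, let $Y(I)$ be the number of its points in the first half minus the number in the second. The last constraint of $U$ selects an initial segment of $y_1,y_2,\dots$, which cuts at most one pair. Hence $Y(I)$ differs by at most one from $\sqrt{2J}\sum_{i\le t}\tau_iv_i^{\mathsf T}\xi$, for some $t$ determined by $I$ and $U$. Since $Y(I)$ is also symmetric,

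$$\mathbb E\,e^{sY(I)}\le e^{Cs^2J^2},\qquad s\in\mathbb R.\tag{6}$$

Split $P$ recursively with fresh randomness, for $m$ rounds in case 1) and $2m$ rounds in case 2). Order $P$ so that every first half precedes the corresponding second half. Take $N=L$ in case 1), and any $N\le L$ in case 2). Let $I_k$ be the part containing position $N$ after $k$ rounds, and let $N_k$ be the number of its positions not exceeding $N$. Then

$$A(U,P_N)-\frac N{L'}A(U,P)=\sum_k\theta_kY(I_k),\qquad\theta_k=\frac{\min\{N_k,|I_k|-N_k\}}{|I_k|},\tag{7}$$

where the sum runs over the parts that are split. Indeed, consider the count of $U$ in the first $N_k$ positions of $I_k$, minus $N_kA(U,I_k)/|I_k|$. This quantity exceeds its counterpart for $I_{k+1}$ by $\theta_kY(I_k)$, and it vanishes after the last round.

The numbers $\theta_k$ are deterministic. In case 1), $\theta_k=2^{k-m}$ for $0\le k<m$, so $\sum\theta_k^2\le1$. In case 2), $\sum\theta_k^2\le m$. Applying (6) conditionally, round by round, shows that (7) is subgaussian with variance proxy $CJ^2\sum\theta_k^2$.

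There are at most $e^{Cm}$ pairs $(U,N)$. By a union bound, some outcome makes all the sums (7) at most $CJ(m\sum\theta_k^2)^{1/2}$ in modulus. This is at most $Cm^{n-1/2}$ in case 1) and $Cm^n$ in case 2). Together with (5), it proves the assertions for $\Psi=P_L$. ■

We now define the hyperplanes associated with a sigmoid. Put $x_0=(1/2,\dots,1/2)$ and

$$z(w)=\alpha^{\mathsf T}x_0+\beta,\qquad\vartheta(z)=\arg(z+ia)\in(0,\pi).$$

The inverse of $\vartheta$ is $\zeta(\theta)=a\cot\theta$.

*Definition 2:* The set $S_K$ consists of the points $w\in W$ such that $|\beta|\le B-K^{-n}$ and $\cos\big((K+1)\vartheta(z(w))\big)=0$.

Thus $S_K$ lies on the parallel hyperplanes $z(w)=\zeta(\theta_j)$, where now $\theta_j=(j+1/2)\pi/(K+1)$ and $0\le j\le K$. Their spacing in $W$ is of order $K^{-1}$. However, they are oblique to all $n$ axes, and boxes detect the gaps only at order $K^{-n}$.

*Lemma 2:* For large $K$, there is a probability measure $\mu_K$ on $S_K$ such that $|\mu_K(R)-\lambda(R)|\le CK^{-n}$ for every box $R$. In particular, every point of $W$ is within $C/K$ of $S_K$.

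*Proof:* For a Borel set $R\subset W$, let $s_R(z)$ be the $d$-dimensional volume of $\{\alpha:(\alpha,z-\alpha^{\mathsf T}x_0)\in R\}$. Define a measure on the hyperplanes by

$$\nu(R)=\frac\pi{K+1}\sum_{j=0}^Kg_R(\theta_j),\qquad g_R(\theta)=s_R(\zeta(\theta))\,|\zeta'(\theta)|.$$

For a box $R=I_1\times\dots\times I_n$, we have

$$s_R=2^d\,\mathbf 1_{I_1/2}*\dots*\mathbf 1_{I_d/2}*\mathbf 1_{I_n}.$$

This function is continuous and supported in $[-nB,nB]$. Differentiating each factor once shows that its $n$th distributional derivative is a measure of total variation at most $2^{d+n}$. By integration, its lower derivatives are bounded uniformly in $R$.

It follows that $g_R$ is supported in a fixed compact subinterval of $(0,\pi)$, where $\zeta$ is a smooth diffeomorphism. Extend $g_R$ by zero to $\mathbb R$. Its $n$th derivative is a measure of total variation at most $C$, so $\hat g_R(\xi)=\int g_R(\theta)e^{-i\xi\theta}d\theta$ satisfies $|\hat g_R(\xi)|\le C|\xi|^{-n}$. Since $n\ge2$, Poisson summation gives

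$$\nu(R)=\sum_{l\in\mathbb Z}(-1)^l\,\hat g_R(2(K+1)l)=\operatorname{vol}(R)+O(K^{-n}).$$

Restrict $\nu$ to the box $\{w\in W:|\beta|\le B-K^{-n}\}$ and normalize it to obtain $\mu_K$. The last assertion holds because every cube in $W$ with $\lambda$-measure greater than $CK^{-n}$ has positive $\mu_K$-measure. ■

## IV. Analysis of the Approximation Rate

We begin with the rate that discrepancy does guarantee. For $\|e\|\le1$, put $u_e(w)=\langle e,\sigma_w\rangle$, and let $T_e$ be the Taylor polynomial of $u_e$ at the origin, of total degree less than $K$. On the cube $Q_\rho=[-\rho,\rho]^n$, (3) gives

$$|u_e-T_e|\le\varepsilon_K:=(n\rho)^KM_K/K!.\tag{8}$$

*Lemma 3:* Let $\sigma$ be any of the four activation functions. For every $C_0\ge1$, there are $\rho\in(0,B]$ and $C$ such that, for all $K\ge1$ and $\|e\|\le1$, the bound $\sup_{Q_\rho}|T_e|\le C_0^K\varepsilon_K$ implies

$$|\langle e,f\rangle|\le CK^{-r}\|f\|_r\quad\text{for all }f\in H^r(X).$$

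*Proof:* Expansion in Legendre polynomials gives a constant $C_1=C_1(n)\ge1$ with the following property. For a polynomial of total degree at most $k$ in at most $n$ variables, the sum of the moduli of its coefficients is at most $C_1^k$ times its $L^2$ norm on the unit cube. Choose $\rho\le\min\{1,B\}$ so that $\pi nC_0C_1^2\sqrt\rho\le1/2$.

We may assume $K\ge4$. Put $m=\lfloor K/2\rfloor-1$. Let $\gamma$ be a multi-index of order $k\le m$, and choose $j\in\{0,1\}$ attaining the maximum in (3). The coefficient of $\alpha^\gamma\beta^j$ in $T_e$ is $\sigma^{(k+j)}(0)\langle e,x^\gamma\rangle/\gamma!$. Applying the coefficient bound to $T_e(\rho\,\cdot)$ shows that its modulus is at most $\rho^{-K/2}(C_0C_1)^K\varepsilon_K$. Since $\gamma!\le k!$, $k+2\le K$, and $(k!/M_k)(M_K/K!)\le1$, we get

$$|\langle e,x^\gamma\rangle|\le(\pi nC_0C_1\sqrt\rho)^K\le(2C_1)^{-K}.$$

Let $p$ be the orthogonal projection of $f$ onto the polynomials of total degree at most $m$. The last inequality gives $|\langle e,p\rangle|\le2^{-K}\|f\|$. The Jackson estimate $\|f-p\|\le Cm^{-r}\|f\|_r$ [15] completes the proof. ■

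We shall use the following form of a lemma of Madych and Nelson [16, Lemma 1]. There is an integer $\kappa=\kappa(n)$ such that, if a cube $Q$ of dimension $s\le n$ is divided into $(\kappa K)^s$ equal subcubes and $P\subset Q$ meets each of them, then

$$\sup_Q|p|\le\kappa^K\sup_P|p|\tag{9}$$

for every polynomial $p$ of total degree less than $K$.

*Theorem 1:* For every finite nonempty list $\Psi$ in $W$,

$$E(\Psi)\le C\,D(\Psi)^{r/(d+1)}\quad\text{for the two sigmoids},$$

$$E(\Psi)\le C\,D(\Psi)^{r/d}\quad\text{for the sine and the cosine}.$$

*Proof:* Put $\delta=D(\Psi)$, so that every box with $\lambda(R)>\delta$ meets $\Psi$. Since $E(\Psi)\le1$, we may assume that $\delta$ is small. Let $\|e\|\le1$ and $e\perp V(\Psi)$. Then $u_e$ vanishes on $\Psi$.

For a sigmoid, take $\rho$ from Lemma 3 with $C_0=\kappa$. Let $K$ be the largest integer with $(\rho/(\kappa KB))^n>\delta$, so that $K\ge c\delta^{-1/n}$. Each of the $(\kappa K)^n$ subcubes of $Q_\rho$ contains a point of $\Psi$, where $|T_e|\le\varepsilon_K$ by (8). The assertion follows from (9), Lemma 3, and (1).

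Now let $\sigma(z)=\sin(z+z_0)$, with $z_0\in\{0,\pi/2\}$. Then

$$u_e(\alpha,\beta)=\operatorname{Im}\big(\exp(i\beta)F(\alpha)\big),\qquad F(\alpha)=\int_Xe(x)\exp\big(i(\alpha^{\mathsf T}x+z_0)\big)dx.$$

Put $b=\min\{B,1\}/2$. For $\beta_0\in\{0,b\}$, set $G=\exp(i\beta_0)F$ and $U=\operatorname{Im}(G^2)$. If $u_e(\alpha,\beta_0+\theta)=0$ and $|\theta|\le b$, then

$$U(\alpha)=-2\tan\theta\,\big(\operatorname{Re}G(\alpha)\big)^2.\tag{10}$$

For $\rho\le B$, to be fixed below, divide $[-\rho,\rho]^d$ into $(2\kappa K)^d$ equal cubes $Q$. Take the largest $K$ for which the boxes $Q\times[\beta_0-b,\beta_0]$ and $Q\times[\beta_0,\beta_0+b]$ have $\lambda$-measure greater than $\delta$. Both boxes meet $\Psi$. By (10) and continuity, $U$ has a zero in every $Q$.

Writing $F^2$ as a double integral shows that, on $[-\rho,\rho]^d$, the function $U$ differs from its Taylor polynomial of degree less than $2K$ by at most

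$$(2d\rho)^{2K}/(2K)!\le4^K\varepsilon_K^2.$$

Hence (9) gives $|U|\le2(2\kappa)^{2K}\varepsilon_K^2$ on this cube. This bounds both $\operatorname{Im}(F^2)$ and $\operatorname{Im}(\exp(2ib)F^2)$. Since $\sin2b\ne0$, it follows that $|u_e|\le|F|\le C_2^K\varepsilon_K$ on $Q_\rho$, where $C_2$ does not depend on $\rho$.

Finally, fix $\rho$ by Lemma 3 with $C_0=C_2+1$. Then $K\ge c\delta^{-1/d}$, and (8), Lemma 3, and (1) give the assertion. ■

In the rest of this section, $\sigma$ is a sigmoid. We show that the first bound of Theorem 1 cannot be improved. The target is built from a Dirichlet kernel multiplied by a cutoff, in the manner of the mollifier of Gottlieb and Tadmor [17].

*Lemma 4:* There is $q\in(0,1)$ such that the following holds for every large even $K$. There is a nonzero real trigonometric polynomial $\psi_K$, of period one and degree at most $CK$ in each variable, such that for all $w\in W$ with $\alpha\ne0$,

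$$\left|\frac{|z+ia|^{K+1}}{2\,K!\,(\alpha^{\mathsf T}\alpha)^{K/2}}\,\langle\psi_K,\sigma_w\rangle-\cos\big((K+1)\vartheta(z)\big)\right|\le Cq^K,\tag{11}$$

where $z=z(w)$.

*Proof:* Fix an integer $\Lambda\ge2(1+B)(nB+a)$. For $t\in[-1/2,1/2]^d$, define

$$\omega(t)=\prod_{k=1}^d\cos^{2K}(\pi t_k),\qquad\Phi(x_0+t)=\omega(t)\sum_{l\in\mathbb Z^d,\ |l|_\infty\le\Lambda K}e^{2\pi i\,l^{\mathsf T}t}.$$

Put $\psi_K=\Delta^{K/2}\Phi$, where $\Delta$ is the Laplacian. The trigonometric polynomial $\Phi$ is real, is nonconstant, and has degree at most $(\Lambda+1)K$ in each variable. Hence $\psi_K\ne0$.

All derivatives of $\Phi$ of order less than $2K$ vanish on the boundary of $X$. Integration by parts therefore gives

$$\langle\psi_K,\sigma_w\rangle=(\alpha^{\mathsf T}\alpha)^{K/2}\sum_{|l|_\infty\le\Lambda K}\hat G(l),\tag{12}$$

where $\hat G(l)$ are the Fourier coefficients on $[-1/2,1/2]^d$ of

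$$G(t)=\omega(t)\,\sigma^{(K)}(z+\alpha^{\mathsf T}t).$$

Bernstein's inequality gives $|\partial_k^j\omega|\le(2\pi K)^j$. By (3) and the Leibniz rule,

$$|\partial_k^KG|\le\sum_{j=0}^K\binom Kj(2\pi K)^{K-j}B^j(K+j)!\le K!\,(2\pi K+2BK)^K.$$

Integrate by parts $K$ times in a coordinate where $|l_k|$ is largest. There are again no boundary terms, and we obtain

$$|\hat G(l)|\le K!\,\big((1+B)K/|l|_\infty\big)^K,\qquad l\ne0.$$

For $K\ge d+1$, the Fourier series thus converges absolutely, and its sum at the origin is $G(0)=\sigma^{(K)}(z)$. The sum in (12) differs from this value by at most

$$C\,K!\,(\Lambda K)^d\left(\frac{1+B}\Lambda\right)^K\le C\,K!\,K^d\,2^{-K}|z+ia|^{-K-1},$$

since $|z+ia|\le nB+a$.

In (2) with $k=K$, the terms $j=\pm1$ contribute $2K!\,|z+ia|^{-K-1}\cos((K+1)\vartheta(z))$. For $|z|\le nB$ and odd $|j|\ge3$, the ratios $|z+ia|/|z+iaj|$ are at most some $q_0<1$, and their squares have a uniformly bounded sum. The remaining terms therefore contribute at most $CK!\,q_0^{K-1}|z+ia|^{-K-1}$. This proves (11) for any $q$ with $\max\{q_0,1/2\}<q<1$. ■

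Define

$$Z_K=\{w\in W:\langle\psi_K,\sigma_w\rangle=0\}.$$

By Parseval's identity, $\|\psi_K\|_r\le CK^r\|\psi_K\|$. Consequently,

$$\Psi\subset Z_K\quad\Longrightarrow\quad E(\Psi)\ge\|\psi_K\|/\|\psi_K\|_r\ge cK^{-r},\tag{13}$$

however many points $\Psi$ has.

*Proposition 1:* There is $K_0$ such that the following holds for every even $K\ge K_0$. Each point of $S_K$ is within $K^{-n}$ of a point of $Z_K$ whose first coordinate avoids any prescribed finite set. In particular, each point of $W$ is within $C/K$ of $Z_K$.

*Proof:* Let $(\alpha,\beta)\in S_K$ and $h=K^{-n}$. Both points $(\alpha,\beta\pm h)$ belong to $W$. On $[-nB,nB]$, the quantity $|\vartheta'(z)|=a/(a^2+z^2)$ lies between two positive constants, and $Kh\to0$. Hence the cosine in (11) has opposite signs at these two points, with modulus at least $cK^{1-n}$. For large $K$, this strictly exceeds the error $Cq^K$.

The same is true when $\alpha$ is replaced by a sufficiently close $\alpha'\in[-B,B]^d$. Choose such an $\alpha'\ne0$, within $h$ of $\alpha$, whose first coordinate avoids the prescribed set. By (11), $\langle\psi_K,\sigma_w\rangle$ changes sign between $(\alpha',\beta-h)$ and $(\alpha',\beta+h)$, so it vanishes in between. The last assertion follows from Lemma 2. ■

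We can now state the main results.

*Theorem 2:* Let $\sigma$ be the hyperbolic tangent or the logistic function. For every $\delta\in(0,1]$,

$$c\,\delta^{r/(d+1)}\le\sup_{\Psi:\ D(\Psi)\le\delta}E(\Psi)\le C\,\delta^{r/(d+1)}.\tag{14}$$

Moreover, for every $N\ge2$, there is a list $\Psi$ of $N$ weights such that

$$D(\Psi)\le C\,\frac{(\log N)^{n-1/2}}N\qquad\text{and}\qquad E(\Psi)\ge c\,N^{-r/(d+1)}.\tag{15}$$

*Proof:* Let $K\ge K_0$ be even. Apply part 1) of Lemma 1 to $\mu_K$ and $S_K$, with $L=N$, and move the resulting points into $Z_K$ by Proposition 1. By Lemma 2, (4), and (13), the new list satisfies

$$D(\Psi)\le C_3\big(K^{-n}+N^{-1}(\log N)^{n-1/2}\big),\qquad E(\Psi)\ge cK^{-r}.$$

For (15), take the least even $K\ge\max\{K_0,N^{1/n}\}$. For the lower bound in (14), take the least even $K\ge\max\{K_0,(2C_3/\delta)^{1/n}\}$, and then take $N$ sufficiently large. The upper bound is Theorem 1. ■

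For the lists just constructed, the target $\psi_K$ is exactly orthogonal to every unit. With exact inner products, both least squares and the iterative rule of [2] return the zero function.

*Theorem 3:* Let $\sigma$ be the hyperbolic tangent or the logistic function. There is an infinite sequence $\Psi$ in $W$ such that

$$D(\Psi_N)\le C\,\frac{(\log N)^n}N\quad\text{for all }N\ge2,$$

while $E(\Psi_N)\ge cN^{-r/(d+1)}$ for infinitely many $N$. Furthermore, there is a single target $f\in H^r(X)$ such that

$$\operatorname{dist}(f,V(\Psi_N))\ge N^{-r/(d+1)}/\log N\quad\text{for infinitely many }N.$$

*Proof:* Call a list *regular* if the first coordinates of its points have distinct nonzero moduli. The units of a regular list are linearly independent. To see this, restrict a linear relation to $x_2=\dots=x_d=0$ and continue it meromorphically in $x_1$. Among the units with nonzero coefficient, the one with the largest $|\alpha_1|$ has a pole at distance $a/|\alpha_1|$ from the real axis. No other such unit has this pole, which is a contradiction. It follows that the orthogonal projection onto the span of the units depends continuously on the weights near a regular list.

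The sequence will consist of consecutive blocks of lengths $L_j=2^{2^j}$, $j\ge1$. We choose indices $0=j_0<j_1<j_2<\cdots$ inductively. Put $N_s=L_1+\dots+L_{j_s}$, and let $K_s$ be the least even integer not smaller than $N_s^{1/n}$. Stage $s$ produces a regular list $\Psi^{(s)}\subset Z_{K_s}$ of $N_s$ points, and a tolerance $\eta_s>0$. Start from the empty list and $\eta_0=1$.

At stage $s$, choose $j_s$ so large that $K_s\ge K_0$ and every point of $W$ is within $\eta_{s-1}$ of $Z_{K_s}$. Move the points of $\Psi^{(s-1)}$ into $Z_{K_s}$, each by at most $\eta_{s-1}$. The choice of tolerances below ensures that this preserves regularity.

Next, for each $j$ with $j_{s-1}<j\le j_s$, apply part 2) of Lemma 1 to $\mu_{K_s}$ and $S_{K_s}$, with $L=L_j$. Move the points into $Z_{K_s}$ one at a time by Proposition 1, keeping the whole list regular, and append them as block $j$. Since $L_j\le K_s^n$, Lemma 2 and (4) show that every initial segment $P$ of this block satisfies

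$$|P|\,D(P)\le C\,2^{jn}.\tag{16}$$

This defines $\Psi^{(s)}$. By continuity, we can choose $0<\eta_s\le\min\{\eta_{s-1}/2,\,1/N_s\}$ so that every list $\Psi'$ obtained by moving its points by at most $2\eta_s$ is regular and satisfies

$$\operatorname{dist}(\psi_{K_s},V(\Psi'))\ge\|\psi_{K_s}\|/2.\tag{17}$$

After stage $s$, each existing point moves by at most $\sum_{k\ge s}\eta_k\le2\eta_s$ in total. Thus every point converges in $W$, and we let $\Psi$ be the sequence of the limits. By (17),

$$E(\Psi_{N_s})\ge cK_s^{-r}\ge cN_s^{-r/n}.$$

Since $2\eta_s\le2/N_s$, (4) shows that (16) remains valid for the limit blocks, with a larger constant. If position $N$ belongs to block $j\ge2$, then $\log_2N\ge2^{j-1}$, and

$$N\,D(\Psi_N)\le C\sum_{i\le j}2^{in}\le C(\log N)^n.$$

The first block only affects the constant.

Finally, let $\Pi_s$ be the orthogonal projection onto $V(\Psi_{N_s})$. The operators $N_s^{r/n}(\log N_s)(I-\Pi_s)$ from $H^r(X)$ to $L^2(X)$ have unbounded norms. The uniform boundedness principle provides the target $f$. ■

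## V. Comparison With Random Assignment

The exponent $r/d$ for random sigmoidal features is known [7]. We include a short proof for our sampling model, so that the comparison is made under identical assumptions.

*Proposition 2:* Let $\sigma$ be any of the four activation functions, and let $\Psi$ consist of $N$ independent uniform points of $W$. Then $E(\Psi)\le CN^{-r/d}$ with probability at least $1-e^{-cN}$.

*Proof:* We may assume that $N$ is large. Take $\rho$ from Lemma 3 with $C_0=9n$. The polynomial $T_e$ depends linearly on the moments of $e$ of order less than $K$. It therefore lies in a fixed space $\mathcal T$ of dimension at most $K^d$.

The inequality of Brudnyi and Ganzburg [18] states that $\sup_Q|p|\le(4n\operatorname{vol}Q/\operatorname{vol}S)^{\deg p}\sup_S|p|$, for a convex body $Q\subset\mathbb R^n$ and a subset $S$ of positive volume. Hence, for nonzero $T\in\mathcal T$, one of the two sets

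$$\Big\{w\in Q_\rho:\ \pm T(w)>(9n)^{-K}\sup_{Q_\rho}|T|\Big\}$$

has $\lambda$-measure at least $\lambda(Q_\rho)/4$.

The sets $\{w\in Q_\rho:T(w)>s\}$, with $T\in\mathcal T$ and $s\in\mathbb R$, have VC dimension at most $K^d+1$. By the $\varepsilon$-net theorem [19], if $N\ge C(K^d+\log(1/\eta))$, then with probability at least $1-\eta$ the list $\Psi$ meets all those of measure at least $\lambda(Q_\rho)/4$. Take $K=\lfloor cN^{1/d}\rfloor$ and $\eta=e^{-cN}$, with $c$ small.

On this event, (8) gives $\sup_{Q_\rho}|T_e|\le(9n)^K\varepsilon_K$ whenever $\|e\|\le1$ and $e\perp V(\Psi)$. Lemma 3 and (1) complete the proof. ■

Table I collects the rates.

**TABLE I. Worst-Case Error Over the Unit Ball of $H^r(X)$**

| Hidden weights | Sine, cosine | Tanh, logistic |
|---|---|---|
| Any $N$ points [5] | $\Omega(N^{-r/d})$ | $\Omega(N^{-r/d})$ |
| $N$ random points, with high probability | $\Theta(N^{-r/d})$ | $\Theta(N^{-r/d})$ |
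| Worst list with discrepancy at most $\delta$ | $O(\delta^{r/d})$ | $\Theta(\delta^{r/(d+1)})$ |

No deterministic assignment improves on random sampling by more than a constant factor in this criterion. For the two sigmoids, the lists in (15), and infinitely many initial segments of the LDS in Theorem 3, are worse than random sampling by a factor of order at least $N^{r/(d(d+1))}$. With one input, their error is at least of order $N^{-r/2}$, against $N^{-r}$.

The proof of Theorem 1 uses only that boxes of measure greater than $\delta$ are nonempty. For a $(t,n)$-sequence, this holds with $\delta=O(1/N)$, because every box contains an elementary interval of comparable measure. With constants depending also on $t$ and the base, such sequences therefore attain the optimal order $N^{-r/d}$ for the sine and the cosine, and $O(N^{-r/(d+1)})$ for the sigmoids.

Whether the Sobol' sequence itself attains $N^{-r/d}$ with sigmoidal units is not decided here, and our asymptotic results do not contradict the experiments in [2]. Theorems 2 and 3 show that a proof of that rate would have to use more than the discrepancy bound of the sequence.
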